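# Tight Bounds for Learning Markov Coarse Correlated Equilibria using Tree-Structured Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of learning an $\varepsilon$-approximate Markov coarse correlated equilibrium of a general-sum Markov game with $S$ states, horizon $H$ and at most $A$ actions per player, when the number of players may enter only through logarithms. For online interaction, the known bounds are $\tilde O(H^6S^2A/\varepsilon^2)$ and $\Omega(H^3SA/\varepsilon^2)$ episodes. We show that neither is tight. We give an algorithm that uses $\tilde O(H^4S^2A/\varepsilon^2+H^4S^3/\varepsilon)$ episodes, and we prove a matching lower bound of $\Omega(H^4S^2A/\varepsilon^2)$ for polynomially many players and inverse-polynomial accuracy. Online learning of Markov equilibria is therefore harder than single-agent learning by a factor of $HS$. With a generative model, we show that $\tilde O(H^4SA/\varepsilon^2)$ samples suffice at every accuracy, which confirms the conjectured minimax rate.

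## 1 Introduction

Markov games (Shapley, 1953) are the standard model for multi-agent reinforcement learning (RL). If player $i\in[m]$ has $A_i$ actions, estimating the model takes a number of samples proportional to $\prod_iA_i$. This exponential growth is called the curse of multiagents.

V-learning (Jin et al., 2024; Song et al., 2022; Mao and Başar, 2023) avoids the curse. With $A=\max_iA_i$, it finds an $\varepsilon$-approximate coarse correlated equilibrium (CCE) in $\tilde O(H^5SA/\varepsilon^2)$ episodes. However, its output depends on the history. Daskalakis et al. (2023) showed that a Markov CCE can also be learned without the curse. Cui et al. (2023) and Wang et al. (2023) reduced the number of episodes to
$$\tilde O\left(H^6S^2A/\varepsilon^2\right).\tag{1}$$
To our knowledge, the best available lower bound is the single-agent bound $\Omega(H^3SA/\varepsilon^2)$ (Domingues et al., 2021).

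A gap also remains with a generative model. Li et al. (2022) use $\tilde O(H^4S\sum_iA_i/\varepsilon^2)$ samples, while their lower bound has $\max_iA_i$ in place of the sum. Chen et al. (2026, Section 7.2.4) conjecture that the lower bound is tight. These gaps raise the following question:

> *What is the minimax sample complexity of learning a Markov CCE without the curse of multiagents?*

The main difficulty is that stage equilibria are unstable. Solving one late state more accurately can change the continuation values by a constant and invalidate the policy at every earlier step. The new policy may then visit poorly explored states, which forces another correction. Existing algorithms recompute all $H$ steps each time this happens.

**Summary of our contributions.**

- **Improved Online Upper Bound.** We learn an $\varepsilon$-Markov CCE in
$$\tilde O\left(\frac{H^4S^2A}{\varepsilon^2}+\frac{H^4S^3}{\varepsilon}\right)\tag{2}$$
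episodes. For $\varepsilon\le A/S$, this improves (1) by a factor of $H^2$.
- **Matching Lower Bound.** We prove that $\Omega(H^4S^2A/\varepsilon^2)$ episodes are necessary in the parameter range of Theorem 3.3. In particular, the linear dependence on $S$ of V-learning is unattainable with a Markov output.
- **Optimal Rate with a Generative Model.** We prove that $\tilde O(H^4SA/\varepsilon^2)$ samples suffice for all $\varepsilon\in(0,H]$.
- **Technical Contributions.** We arrange the exploration policies of the $H$ steps along a tree of logarithmic depth and optimize them jointly. The dual prices of this design are multiplicatively stable. This lets us repair the policy locally, with $\tilde O(SH)$ stage solutions in total. For the lower bound, we build a game whose Markov equilibria encode the solutions of $\Omega(SH)$ learning problems that must be solved in sequence.

## 2 Preliminaries

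We write $[n]=\{1,\dots,n\}$ and use $\mathbb I[\cdot]$ for indicators. The notation $\tilde O$ hides polylogarithmic factors in $m,S,A,H,1/\varepsilon,1/\delta$. Reciprocals of vectors and inequalities between vectors are entrywise.

**Episodic Markov games.** There are $m$ players, a state space $\mathcal S$ of size $S$, and steps $h=0,\dots,H-1$. Player $i$ has $A_i\le A$ actions. Given $(h,s)$ and a joint action $\mathbf a$, the rewards $(r_1,\dots,r_m)\in[0,1]^m$ and the next state $s'$ are drawn from an unknown law. Episodes start at a fixed state $s_0$.

**Policies and value functions.** A Markov policy $\pi$ specifies a possibly correlated distribution $\pi_h(\cdot\mid s)$ over joint actions for each $(h,s)$. Let $V^\pi_{i,h}(s)$ be the expected total reward of player $i$ from $(h,s)$. Let $V^{\dagger,\pi}_{i,h}(s)$ be her optimal value in the MDP where the other players follow their joint marginal under $\pi$.

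**Definition 2.1.** A Markov policy $\pi$ is an **$\varepsilon$-Markov CCE** if $V^{\dagger,\pi}_{i,0}(s_0)-V^\pi_{i,0}(s_0)\le\varepsilon$ for all $i$.

**Access models.** The learner controls all players and observes all rewards. An *online* learner plays episodes from $s_0$. A *generative model* returns one sample of $(r_1,\dots,r_m,s')$ for any requested $(h,s,\mathbf a)$. We count samples only, and we assume that the concave programs in our algorithm are solved exactly.

## 3 Main Results

Section 3.1 states the upper bounds, Section 3.2 describes the algorithm and its main tool, and Section 3.3 states the lower bound.

### 3.1 Sample Complexity Upper Bounds

Fix $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. For a large absolute constant $C_0$, set
$$\iota=C_0\log\frac{2mSAH^2}{\varepsilon\delta},\qquad \theta=\frac{\varepsilon}{H^2},\qquad \Gamma=\frac{432A\iota^2}{\theta}.$$
Note that $\theta\le1/H$.

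**Theorem 3.1.** *With a generative model, $O(H^4SA\iota^2/\varepsilon^2)$ samples suffice to find a Markov policy that, with probability at least $1-\delta$, satisfies $V^{\dagger,\pi}_{i,h}(s)-V^\pi_{i,h}(s)\le\varepsilon$ for all $(i,h,s)$.*

**Theorem 3.2.** *With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-Markov CCE. Its number of episodes is bounded by (2).*

**Comparisons with Li et al. (2022).** Their algorithm samples every action of every player in each round, which costs $\sum_iA_i$. In ours, all players learn from the same sample. Theorem 3.1 saves a factor of up to $m$ and matches their lower bound up to logarithms.

**Comparisons with Cui et al. (2023) and Wang et al. (2023).** We save one factor of $H$ by solving each step with a variance-sensitive bandit algorithm. We save the other by reducing the number of stage solutions from $\tilde O(SH^2)$ to $\tilde O(SH)$.

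### 3.2 Our Technical Tool: Tree Designs

**The stage solver.** The routine $\mathrm{Stage}(h)$ is specified in Appendix C. It takes functions $\overline V_{i,h+1}:\mathcal S\to[0,H-h-1]$, where $\overline V_{i,H}=0$, and plays $n_h(s)\le N$ rounds at each state $s$ of step $h$. The budget $N$ is set in Section 4. The routine returns a stage policy $\pi_h$, functions $\overline V_{i,h}:\mathcal S\to[0,H-h]$, and a substochastic matrix $\hat P_h$. Let $P_h$ be the true state transition matrix under $\pi_h$.

**Lemma 3.1.** *Conditionally on the past, a call satisfies the following for all $i,s,s'$, except with probability $O(mS^2AHN\iota)e^{-\iota}$:*

*(a)* $\overline V_{i,h}(s)\ge\max_a\mathbb E_{a,\pi_{h,-i}}\big[r_i+\overline V_{i,h+1}(s')\mid s\big]$.

*(b)* $\overline V_{i,h}(s)\le\frac1\theta\log\mathbb E_{\pi_h}\big[e^{\theta(r_i+\overline V_{i,h+1}(s'))}\mid s\big]+\frac{4\Gamma}{n_h(s)+1}$.

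*(c)* $\hat P_h(s,s')\le P_h(s,s')\le e^{2/H}\hat P_h(s,s')+\frac{8H\iota}{n_h(s)+1}$.

**The tree.** By appending reward-free steps, we may assume that $H$ is a power of two. For $b\ge1$, let $\omega_b$ be the largest power of two dividing $b$, and let $p(b)=b-\omega_b$ be the parent of $b$. Put $\omega_0=1$. This is the tree of Fenwick (1994), with root $0$ and depth $\log_2H$. Define
$$\ell=\log_2(2H),\qquad\alpha=\frac1{4\ell},$$
and note that $\sum_b\omega_b\le H\ell$.

**Plans.** Each step has a library containing all pairs $(\pi_h,\hat P_h)$ returned so far. Initially it holds the uniform policy paired with the zero matrix. A *selection* on the steps $p(b),\dots,b-1$ picks one library entry for every state at each of these steps. The chosen rows form one matrix per step. Let $\mathcal D_b(s)$ be the convex hull, over all selections, of row $s$ of the product of these matrices. The sets $\mathcal D_b(s)$ only grow over time.

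A *plan* is a family of matrices $(M_b)_{b\ge1}$ with $M_b(s,\cdot)\in\mathcal D_b(s)$. Its *flow* is defined by letting $\rho_0$ be the point mass at $s_0$ and setting $\rho_b=\rho_{p(b)}M_b$. The set of flows is compact. It is convex because it is described by the conditions $\rho_b\in\sum_s\rho_{p(b)}(s)\mathcal D_b(s)$.

To *roll in* to step $h$, follow the tree path from $0$ to $h$. At the start of each edge $(p(b),b)$, observe the state $s$, draw a selection from a convex combination representing $M_b(s,\cdot)$, and execute its stored policies until step $b$. If all stored matrices satisfy Lemma 3.1(c), the law of $s_h$ is at least $\rho_h$ entrywise.

**The design.** Write $\tilde\rho_b=\rho_b+1/N$. The *tree design* is the flow attaining
$$\Psi=\max_{\rho}\ \sum_{b=0}^{H-1}\omega_b\sum_{s}\log\tilde\rho_b(s).\tag{3}$$
It is recomputed whenever a library grows. Hence $\Psi$ never decreases.

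**Algorithm 1.** Run $\mathrm{Solve}(\{0,\dots,H-1\})$ and return the latest $\pi_h$ for each $h$. For a dyadic block $I$ of steps, $\mathrm{Solve}(I)$ repeats the following *iteration*:

1. Record the current value $\Psi_{\rm old}$ of (3).
2. If $I=\{h\}$, run $\mathrm{Stage}(h)$ with the latest $\overline V_{i,h+1}$ on $N$ fresh episodes, rolling in with the current design. Add the result to the library.
3. If $|I|>1$, call $\mathrm{Solve}$ on the later half of $I$, then on the earlier half.
4. If $\Psi-\Psi_{\rm old}\le\alpha^3|I|/4$, accept the iteration and return.

Thus a block is solved again only when exploration has improved enough to pay for its length.

### 3.3 Lower Bound for Online Learning

**Theorem 3.3.** *There are absolute constants $C,c>0$ with the following property. Suppose $H,A\ge C$ and $e^{-S/C}\le\varepsilon\le(HSA)^{-C}$. There is a family of games with $m\le(HSA)^3$ players such that every online algorithm using at most $cH^4S^2A/\varepsilon^2$ episodes fails to return an $\varepsilon$-Markov CCE with probability at least $3/4$ on some game in the family.*

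**Comparisons with existing works.** In this range the first term of (2) dominates, so the minimax number of episodes is $\tilde\Theta(H^4S^2A/\varepsilon^2)$. When $S$ exceeds $H$ by a polylogarithmic factor, this is more than V-learning needs for a history-dependent CCE.

**Key Ideas of the Proof.** The game contains puzzles of $\Theta(SH)$ levels. Each level costs $\Omega(H^3SA/\varepsilon^2)$ episodes and can be attempted only with a key from the previous level. Auxiliary players carry keys backward in time through their incentives, so an equilibrium gains $\Omega(H)$ levels between the end of the episode and its beginning. The level reached at the beginning sends probability mass to one of $\Theta(S)$ late states, and this forces the same level to appear at the end. The two effects are consistent only at the top level. Appendix D gives the complete proof.

## 4 Proofs of Theorems 3.1 and 3.2

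We work on the event that Lemma 3.1 holds for every call. Its probability is bounded in Step 4.

**Notations.** The symbols $\pi_h,\overline V_{i,h},\hat P_h,n_h$ refer to the *final* call at step $h$. For every dyadic block, the last iteration executed on it is accepted and contains the final calls of all its steps. Applying this to the smallest block containing two given steps shows that the final calls occur in the order $H-1,\dots,0$. In particular, the final call at $h$ uses the final $\overline V_{i,h+1}$.

**Step 1: Bounding the equilibrium gap by visit counts.** Fix a player and drop the index $i$. Lemma 3.1(a) and backward induction give $\overline V_h\ge V_h^{\dagger,\pi}$. Define
$$Z_h(s)=\mathbb E_\pi\big[e^{\theta\sum_{h'\ge h}r_{h'}}\mid s_h=s\big],\qquad D_h=\frac{\big(e^{\theta\overline V_h}-Z_h\big)_+}{\theta}.$$
Both $Z_h$ and $e^{\theta\overline V_h}$ lie in $[1,e^{\theta H}]$, so $0\le D_h\le2H$. The logarithm is 1-Lipschitz on $[1,\infty)$, and Hoeffding's lemma gives $\theta^{-1}\log Z_h\le V_h^\pi+\theta H^2/8$. Therefore
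$$V_h^{\dagger,\pi}-V_h^\pi\le D_h+\varepsilon/8.\tag{4}$$
The exponential is $e$-Lipschitz on $[0,1]$, so Lemma 3.1(b) implies
$$e^{\theta\overline V_h(s)}\le\mathbb E_{\pi_h}\big[e^{\theta r}e^{\theta\overline V_{h+1}(s')}\mid s\big]+\frac{4e\theta\Gamma}{n_h(s)+1}.$$
Subtracting $Z_h(s)=\mathbb E_{\pi_h}[e^{\theta r}Z_{h+1}(s')\mid s]$ yields
$$D_h\le e^{1/H}P_hD_{h+1}+\frac{11\Gamma}{n_h+1}.\tag{5}$$

With a generative model, call $\mathrm{Stage}$ once for each $h=H-1,\dots,0$, using $n_h(s)=N=\lceil40H\Gamma/\varepsilon\rceil$. Then (5) gives $D_h\le11eH\Gamma/N\le3\varepsilon/4$. The total cost is $SHN$ samples. Together with (4) and a union bound over the $H$ calls, this proves Theorem 3.1.

In the online case, substitute Lemma 3.1(c) and $D_{h+1}\le2H$ into (5) to get
$$D_h\le e^{3/H}\hat P_hD_{h+1}+\frac{11\Gamma+44SH^2\iota}{n_h+1}.$$
Let $\sigma_h$ be the vector $\tilde\rho_h$ used to roll in during the final call at $h$. A Chernoff bound gives $n_h(s)\ge N\rho_h(s)/2-\iota$, except with probability $e^{-\iota}$ per call and state. We add these bounds to our event. They imply $1/(n_h+1)\le3\iota/(N\sigma_h)$. Writing $\hat d_h$ for row $s_0$ of $\hat P_0\cdots\hat P_{h-1}$, we obtain
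$$D_0(s_0)\le\frac{3e^3\iota\,(11\Gamma+44SH^2\iota)}{N}\sum_h\langle\hat d_h,1/\sigma_h\rangle.\tag{6}$$

**Step 2: Stability of the prices.** Given the design $\rho$ at some time, define its *prices* from the leaves to the root by
$$W_c(s)=\frac{\omega_c}{\tilde\rho_c(s)}+\sum_{b:\,p(b)=c}\ \max_{d\in\mathcal D_b(s)}\langle d,W_b\rangle.\tag{7}$$
Write $b\succeq c$ if $b$ is in the subtree of $c$. For a plan $M$, let $M_{c\to b}$ be the product of its matrices along the tree path from $c$ to $b$, with $M_{c\to c}$ the identity.

**Lemma 4.1.** *We have $W_0(s_0)\le SH\ell$. Moreover, some plan $M$ with flow $\rho$ satisfies $W_c=\sum_{b\succeq c}\omega_bM_{c\to b}(1/\tilde\rho_b)$ for all $c$.*

*Proof.* Take any plan $M'$ with flow $\rho'$, and put
$$g_b(s)=\max_{d\in\mathcal D_b(s)}\langle d,W_b\rangle-(M'_bW_b)(s)\ge0.$$
Pairing (7) with $\rho'_c$ and summing over $c$ gives
$$\sum_b\omega_b\langle\rho'_b,1/\tilde\rho_b\rangle=W_0(s_0)-\sum_{b\ge1}\langle\rho'_{p(b)},g_b\rangle.$$
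A plan whose rows attain the maxima in (7) has $g=0$. Hence the maximum of the left side over flows is $W_0(s_0)$. By first-order optimality in (3), this maximum is attained at $\rho$. It follows that $W_0(s_0)\le S\sum_b\omega_b$.

It also follows that a plan with flow $\rho$ has $g_b(s)=0$ whenever $\rho_{p(b)}(s)>0$. Replace its other rows by maximizers, which does not change the flow. Unrolling (7) gives the second claim. ∎

**Lemma 4.2.** *Let $(\rho,W)$ and $(\rho',W')$ be the designs and prices at an earlier and a later time. Let $G$ be the increase in $\Psi$ between these times.*

*(a) If $G\le\alpha^3/2$, then $\tilde\rho\ge(1-\alpha)\tilde\rho'$.*

*(b) If $G\le\alpha^3\omega_c/2$, then $W_c\le(1-\alpha)^{-2}W'_c$.*

*Proof.* Put $x_{b,s}=\tilde\rho_b(s)/\tilde\rho'_b(s)$. Since $\rho$ is still feasible at the later time, optimality of $\rho'$ gives $\sum_{b,s}\omega_b(x_{b,s}-1)\le0$. Hence
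$$G\ge\sum_{b,s}\omega_b\,(x_{b,s}-1-\log x_{b,s}).$$
Every summand is nonnegative. Call $(b,s)$ *bad* if $x_{b,s}<1-\alpha$. A bad pair contributes at least $\omega_b\alpha^2/2$, so the bad pairs have total weight at most $2G/\alpha^2$. In case (a) this total is below one, so no pair is bad.

For (b), take the plan $M$ of Lemma 4.1 at the earlier time. Since $\rho_b=\rho_cM_{c\to b}$ and all entries of $M_{c\to b}$ are at most one,
$$\tilde\rho_c(s)\,M_{c\to b}(s,s')\le\tilde\rho_b(s').$$
Thus a bad pair $(b,s')$ contributes at most $\omega_b/\tilde\rho_c(s)$ to $W_c(s)$. The plan $M$ remains available later, so the other pairs contribute at most $W'_c(s)/(1-\alpha)$ in total. Therefore
$$W_c(s)\le\frac{W'_c(s)}{1-\alpha}+\frac{\alpha\,\omega_c}{\tilde\rho_c(s)}\le\frac{W'_c(s)}{1-\alpha}+\alpha W_c(s).$$
Rearranging proves (b). ∎

*Remark 1*: In case (b), individual entries of the design may grow by large factors. The prices remain stable nonetheless, and only the prices are used below.

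**Step 3: Integrating the designs of different calls.** Let $W^{[c]}$ denote the prices just after the final call at step $c$. Define
$$U_c=\frac1{\sigma_c}+\sum_{b:\,p(b)=c}\hat P_c\cdots\hat P_{b-1}U_b,$$
so that $U_0(s_0)$ is the sum in (6). We show by induction that a node $c$ of height $k$ satisfies
$$U_c\le(1-\alpha)^{-(2k+1)}W^{[c]}_c.\tag{8}$$

The final iteration on $\{c\}$ is accepted. By Lemma 4.2(a), $1/\sigma_c$ is at most $(1-\alpha)^{-1}$ times the first term of (7) for $W_c^{[c]}$.

Now let $b$ be a child of $c$. The set $\{c,\dots,b+\omega_b-1\}$ is a dyadic block of length $2\omega_b$. Its last iteration contains the final calls at $b$ and $c$, so $\Psi$ grows by at most $\alpha^3\omega_b/2$ between them. The induction hypothesis and Lemma 4.2(b) give
$$U_b\le(1-\alpha)^{-(2k-1)}W_b^{[b]}\le(1-\alpha)^{-(2k+1)}W_b^{[c]}.$$
After the final call at $c$, row $s$ of $\hat P_c\cdots\hat P_{b-1}$ belongs to $\mathcal D_b(s)$. Comparing with (7) proves (8).

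Since $(1-\alpha)^{2\ell}\ge1/2$, Lemma 4.1 now gives $U_0(s_0)\le2SH\ell$. For a large absolute constant $C_1$, choose
$$N=\left\lceil\frac{C_1SH\ell\iota\,(\Gamma+SH^2\iota)}{\varepsilon}\right\rceil=\tilde O\left(\frac{H^3SA}{\varepsilon^2}+\frac{H^3S^2}{\varepsilon}\right).$$
By (4) and (6), the output is an $\varepsilon$-Markov CCE.

**Step 4: Bounding the number of episodes.** Every entry of $\tilde\rho$ lies in $[1/N,1+1/N]$. Hence the total increase of $\Psi$ is at most $G_{\max}=SH\ell\log(N+1)$.

Let $R_k$ be the number of iterations on blocks of length $2^k$, and let $F_k$ be the number of these that are rejected. These iterations are disjoint in time, so $2^kF_k\le4G_{\max}/\alpha^3$. We have $R_k=2R_{k+1}+F_k$ below the top level and $R_k=1+F_k$ at the top level. The number of calls to $\mathrm{Stage}$ is therefore
$$R_0=H+\sum_k2^kF_k=O\big(SH\ell^5\log(N+1)\big).$$
This bound holds on every sample path, and $NR_0$ is bounded by (2). Both $N$ and the bound on $R_0$ are polynomial in $S,A,H,H/\varepsilon,\iota$. For large $C_0$, a union bound over all calls gives failure probability at most $\delta$. This proves Theorem 3.2. ∎

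## 5 Conclusion

Learning a Markov CCE takes $\tilde\Theta(H^4SA/\varepsilon^2)$ samples from a generative model. It takes $\tilde\Theta(H^4S^2A/\varepsilon^2)$ online episodes in the range of Theorem 3.3. Our lower bound uses polynomially many players and small $\varepsilon$. It does not determine the online rate at coarse accuracy, for a fixed number of players, or for history-dependent equilibria.

## A Related Work

**Variance reduction in Markov games.** For two-player zero-sum games, Liu et al. (2021) obtain the leading term $H^3SA_1A_2/\varepsilon^2$. Feng et al. (2024) match it without a model, using the reference-advantage decomposition of Zhang et al. (2020). Both bounds depend on the number of joint actions. Our stage solver keeps one scalar reference per player and state.

**Adversarial bandits.** Log-barrier mirror descent with a predictable baseline is due to Wei and Luo (2018). Lee et al. (2020) obtain high-probability data-dependent bounds by cancelling a deviation proportional to the largest inverse probability. We cancel it with an additive bonus, in the manner of Foster et al. (2020).

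**Exploration designs.** Solving stage games backward on data from a growing policy cover follows Daskalakis et al. (2023), Cui et al. (2023) and Wang et al. (2023). Li et al. (2024) maximize a sum of log occupancies for reward-agnostic exploration. Our additions are the tree constraint, Lemma 4.2 and the recursive schedule.

**Lower bound techniques.** Players serve as logic gates in the reductions of Daskalakis et al. (2009, 2023). Sequentially revealed secrets are standard in parallel optimization (Nemirovski, 1994). Conversions between noisy and exact queries appear in Ben-David and Blais (2020).

## B General Lemmas

**Lemma B.1.** *Let $X_t$ be adapted and $Y_t$ predictable, with $\mathbb E[e^{X_t}\mid\mathcal F_{t-1}]\le1+Y_t$. With probability at least $1-e^{-\iota}$, we have $\sum_{t\le n}X_t\le\sum_{t\le n}Y_t+\iota$ for all $n$.*

*Proof.* Apply Ville's inequality to the supermartingale $\exp\sum_{t\le n}(X_t-Y_t)$. ∎

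**Lemma B.2.** *Let $y_t\in[0,H]$ have running means $\bar y_t$, with $\bar y_0=0$. For every real $\mu$,*
$$\sum_{t\le n}(y_t-\bar y_{t-1})^2\le H^2+2\sum_{t\le n}(y_t-\mu)^2.$$

*Proof.* Use $\sum_{t=2}^n\frac{t-1}{t}(y_t-\bar y_{t-1})^2=\sum_{t\le n}(y_t-\bar y_n)^2\le\sum_{t\le n}(y_t-\mu)^2$. ∎

We also use the elementary inequalities
$$-x-\log(1-x)\le x^2\quad(|x|\le\tfrac12),\qquad 1+x+\tfrac{x^2}3\le e^x\le1+x+x^2\quad(|x|\le1).\tag{9}$$

## C Proof of Lemma 3.1

### C.1 Algorithm details

Set $\kappa=\theta/12$ and $\eta=\kappa/(9\iota)$, so that $\Gamma=4A\iota/\eta$. At each state, each player $i$ runs a fresh copy of the following procedure. Start from $w_1(a)=A_i$. Write $\bar w_t(a)=\max_{t'\le t}w_{t'}(a)$, with $\bar w_0=0$. On the $t$-th visit:

1. Independently of the other players, draw $a_t$ with probabilities $1/w_t(a)$. Observe $y_t=r_i+\overline V_{i,h+1}(s')$.
2. Compute $u_t=\eta(y_t-\bar y_{t-1})$, $x_t=u_t+8\iota u_t^2$, and
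$$b_t(a)=\frac{\bar w_t(a)-\bar w_{t-1}(a)}{4w_t(a)},\qquad g_t(a)=x_t\mathbb I[a_t=a]+b_t(a).$$
3. Set $w_{t+1}(a)=w_t(a)(1-g_t(a))+\nu_t$. Here $\nu_t$ is the unique number for which all $w_{t+1}(a)$ are positive and $\sum_a1/w_{t+1}(a)=1$.

After $n=n_h(s)\ge1$ visits, let $\pi_h(\cdot\mid s)$ be the average of the $n$ product distributions that were played. If $c(s')$ of these visits led to $s'$, return
$$\overline V_{i,h}(s)=\min\Big\{H-h,\ \frac{\Gamma+\sum_{t\le n}\big[y_t+\kappa(y_t-\bar y_{t-1})^2\big]}{n}\Big\},\qquad\hat P_h(s,s')=\frac{(c(s')-H\iota)_+}{(1+1/H)\,n}.$$
If $n=0$, return the uniform policy, the value $H-h$ and a zero row. Lemma 3.1 is immediate in that case.

### C.2 Proofs of the three properties

The rounds at a state depend only on earlier rounds at that state. We may therefore generate $N$ rounds in advance and prove each bound for all $n\le N$. By the choice of parameters, $8\iota|u_t|\le1/2$, $|x_t|\le\frac32|u_t|\le\frac14$ and $0\le b_t(a)\le\frac14$. We may also assume $\iota\ge5$ and $e^\iota\ge4AN$.

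**Proof of (a).** Some action has $w_{t+1}(a)\le A$, so $\nu_t\le A$. Consequently,
$$\bar w_{N+1}(a)\le A(N+1)+\sum_{t\le N}w_t(a)\mathbb I[a_t=a].$$
The last sum has mean $N$. By Markov's inequality, $1\le w_t(a)\le e^{2\iota}$ for all $t\le N+1$, except with probability $e^{-\iota}$ per action.

Let $\Phi_t=\sum_a\log w_t(a)$. Consider the convex function
$$F(\nu)=\sum_a\big[z_a-\log(1+z_a)\big],\qquad z_a=\frac{\nu}{w_t(a)}-g_t(a).$$
The normalization in the update says that $F'(\nu_t)=0$. Hence $F(\nu_t)\le F(0)\le\sum_ag_t(a)^2$ by (9). Equivalently,
$$\nu_t\le\Phi_{t+1}-\Phi_t+\sum_a\big(g_t(a)+g_t(a)^2\big)\le\Phi_{t+1}-\Phi_t+u_t+9\iota u_t^2+\tfrac32\sum_ab_t(a).$$
We have $\Phi_{n+1}-\Phi_1\le2A\iota$. Also $b_t=\frac14(1-\bar w_{t-1}/\bar w_t)$, so $\sum_tb_t(a)\le\frac14(1+2\iota)$. Summing the update over $t$ and using $w_{n+1}(a)>0$ gives
$$\sum_{t\le n}w_t(a)\mathbb I[a_t=a]x_t+\frac{\bar w_n(a)}4\le A+\sum_{t\le n}\nu_t\le\sum_{t\le n}(u_t+9\iota u_t^2)+4A\iota.\tag{10}$$

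Let $q_t(a)=\mathbb E[y_t\mid\mathcal F_{t-1},a_t=a]$. For $M\in\{1,2,4,\dots,2^{\lceil3\iota\rceil}\}$, put
$$c_t=\frac{8\iota}M\,\mathbb I[w_t(a)\le M],\qquad v_t=c_tw_t(a)\mathbb I[a_t=a]u_t,\qquad X_t=-c_tw_t(a)\mathbb I[a_t=a]x_t.$$
Then $|v_t|\le1/2$ and $X_t\le-v_t-v_t^2$, so $e^{X_t}\le1-v_t$ by (9). Apply Lemma B.1 with $Y_t=-c_t\eta(q_t(a)-\bar y_{t-1})$, take a union bound over $M$, and choose $M\in[\bar w_n(a),2\bar w_n(a))$. This shows that $\eta\sum_{t\le n}(q_t(a)-\bar y_{t-1})$ is at most the left side of (10). Dividing by $\eta$,
$$\sum_{t\le n}q_t(a)\le\Gamma+\sum_{t\le n}\big[y_t+\kappa(y_t-\bar y_{t-1})^2\big].$$
The average of the $q_t(a)$ is the payoff of $a$ against $\pi_{h,-i}$, and it is at most $H-h$. This proves (a).

**Proof of (b).** Let $\mu^\star\in[0,H]$ be the first term on the right side of (b). It depends on the whole call, so we first fix $\mu\in\{0,1/N,\dots,H\}$. Put $v=y_t-\mu$ and $X_t=\kappa(v+2\kappa v^2)$. Since $\theta|v|\le1$, (9) gives
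$$e^{X_t}\le1+\kappa(v+4\kappa v^2)\le1+\frac\kappa\theta\big(e^{\theta v}-1\big).$$
Apply Lemma B.1 for every grid point, and then take the smallest grid point $\mu\ge\mu^\star$. For this point, $\sum_{t\le n}Y_t=\frac{n\kappa}\theta(e^{\theta(\mu^\star-\mu)}-1)\le0$. Hence
$$\sum_{t\le n}\big[y_t+2\kappa(y_t-\mu)^2\big]\le n\mu^\star+1+\iota/\kappa.$$
Lemma B.2 now gives $n\overline V_{i,h}(s)\le n\mu^\star+1+\iota/\kappa+\kappa H^2+\Gamma\le n\mu^\star+2\Gamma$. This proves (b).

**Proof of (c).** The conditional probabilities of moving to $s'$ sum to $nP_h(s,s')$. Apply Lemma B.1 to $\pm1/H$ times the indicator of this move. We obtain
$$\Big(1-\frac1{2H}\Big)nP_h(s,s')-H\iota\le c(s')\le\Big(1+\frac1H\Big)nP_h(s,s')+H\iota.$$
The upper bound gives $\hat P_h\le P_h$. The lower bound gives $P_h\le(1+1/H)^2\hat P_h+4H\iota/n$. This proves (c).

A union bound over the events used above completes the proof of Lemma 3.1. ∎

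## D Proof of Theorem 3.3

Notation in this appendix is local. Set
$$n=\lfloor S/2\rfloor-1,\qquad L=\lfloor H/8\rfloor,\qquad L'=\lfloor L/10\rfloor,\qquad T=nL',$$
$$q=\frac1{20L},\qquad\zeta=\frac qm,\qquad\Delta=\frac{200\varepsilon}{HL},\qquad p=\varepsilon^{3/4},$$
where $m$ is the number of players defined below. For large $C$, the quantity $\varepsilon^{1/4}$ is smaller than any fixed inverse polynomial in $HSA$ that we need. In particular, $\Delta\le\zeta/4$ and $np\le1/4$.

### D.1 The games

A game is specified by *keys* $z_\lambda\in\{0,1\}^n$ and *puzzles* $\xi_{\lambda,j}\in[A]^n$, for levels $\lambda\in[T]$ and layers $j\in[L]$.

**States.** The *main track* consists of:

- the entrance $s_0$ at step $0$;
- for each $j\in[L]$, relay $j$ at step $2j-1$, followed by the puzzle states $(j,s)$, $s\in[n]$, at step $2j$;
- the exit at step $2L+1$.

Step $2L+2$ has $n$ *archives* and an absorbing *prize* state. Corridor $k\in[n]$ is a deterministic path from step $1$ to archive $k$. All unassigned transition probability goes to an absorbing sink. Each step uses at most $S$ states.

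The entrance is called *lock* $0$, and puzzle layer $j$ is lock $j$. The *sources* of lock $j$ are the relays $j+1,\dots,L$ and, if $j\ge1$, all archives.

**Players.** One *solver* has $A$ actions and acts at the puzzle states. All other players have actions $\{0,1\}$, and each of them matters at one step only:

- *archivist* $t\in[n]$ acts at the archives;
- *copier* $(j,s,a)$, for $s\in[n]$ and $a\in[A]$, acts at relay $j$;
- *selector* $(j,x,\lambda)$, for each source $x$ of lock $j$ and $\lambda\in[T]$, acts at lock $j$;
- *key holder* $(j,\lambda,t)$, for $\lambda\in[T]$ and $t\in[n]$, acts at lock $j$.

The last three types are called *gate players*. In total $m\le(HSA)^3$.

**Tests.** There are three kinds of tests of level $\lambda$.

- At lock $j$, the test passes if the key holders $(j,\lambda,\cdot)$ play $z_\lambda$.
- At relay $j$, let $B_s$ be the list of actions $a$ for which copier $(j,s,a)$ plays $1$. The test passes if all lists have size at most $30$ and $\xi_{\lambda,j}(s)\in B_s$ for at least $n/15$ values of $s$.
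- At archive $k$, there is one test, of level $kL'$. It passes if the archivists play $z_{kL'}$.

At a relay or archive, let $\mathrm{lev}$ be the largest level whose test passes, or $0$ if there is none. At lock $j$, let $\mathrm{sel}$ be the largest $\lambda$ for which some selector $(j,x,\lambda)$ plays $1$, or $0$ if there is none. The lock is *open* if $\mathrm{sel}=0$ or its test of level $\mathrm{sel}$ passes. At $(j,s)$, the solver *hits* if the lock is open, $\mathrm{sel}<T$, and she plays $\xi_{\mathrm{sel}+1,j}(s)$.

**Transitions.** Let $Z$ be the number of gate players acting at the current step who play $0$. Then $\zeta Z\le q$.

- The entrance leads to relay $1$ with probability $(1-\zeta Z)/2$. If it is open and $\mathrm{sel}\ge L'$, it also leads to corridor $\lfloor\mathrm{sel}/L'\rfloor$ with probability $1/2$.
- With probability $1-\zeta Z$, relay $j$ leads to a uniformly random state $(j,s)$.
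- A puzzle state leads to the next relay, or to the exit if $j=L$, when two independent coins succeed. Their success probabilities are $1-\zeta Z$ and $1-q+\Delta\,\mathbb I[\text{hit}]$.
- The exit leads to each archive with probability $p$, and otherwise to the prize.

**Rewards.** The solver receives $1$ per step at the prize and $0$ elsewhere. At archive $k$, archivist $t$ receives an independent Bernoulli reward with mean $\frac12+p\,\mathbb I[\text{she plays }z_{kL'}(t)]$. She receives $0$ elsewhere. A gate player receives $(1+f)/2$, where $f=0$ except as follows.

| Player | Where | $f$ |
|---|---|---|
| copier $(j,s,a)$ | state $(j,s)$ | $\mathbb I[\text{solver plays }a]-1/20$ |
| selector $(j,x,\lambda)$ | source $x$ | $(\mathrm{lev}-\lambda+1/2)/T$ |
| key holder $(j,\lambda,t)$ | every source of lock $j$ | $(2z_\lambda(t)-1)\,\mathbb I[\mathrm{lev}\ge\lambda]$ |

Since $(1-q)^{3L+1}\ge4/5$, the following bounds hold under every policy. Each main-track state is reached with probability at least $1/(4n)$, and the prize with probability at least $1/4$. Given that the episode advances along the main track from a lock or relay, each later relay, puzzle state and archive is reached with probability at least $p/2$.

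### D.2 Every Markov equilibrium contains the last key

Let $\pi$ be an $\varepsilon$-Markov CCE. For a gate player, let $\bar f(x)$ be the mean of $f$ under $\pi$ at state $x$. She is *forced to 1* if $\bar f\ge0$ everywhere and $\bar f\ge1/(4T)$ somewhere. She is *forced to 0* if the same holds for $-\bar f$. Put $e_0=1/(100T)$.

**Lemma D.1.** *At each lock state and each relay, all forced players acting there take their forced actions with probability at least $1-e_0$. At each archive reached with probability at least $1/5$, the test passes with probability at least $1-e_0$.*

*Proof.* A gate player's action affects her payoff only through the probability of advancing along the main track. At the entrance this holds because players of lock $0$ have $f=0$ on corridors and archives. Whatever the others do, switching from $0$ to $1$ raises this probability by at least $\zeta/2$. At puzzle states this uses $\Delta\le\zeta/4$.

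If she is forced, her continuation value after advancing differs from that of the sink by at least $\frac12\cdot\frac p2\cdot\frac1{4T}$, in the forced direction. Consider the deviation that always plays the forced action. The CCE condition shows that, at each state where she acts, she plays the other action with probability at most
$$\varepsilon\cdot4n\cdot\frac2\zeta\cdot\frac{16T}{p}\le\frac{e_0}m.$$
Similarly, an archivist can always play her correct bit. At an archive reached with probability at least $1/5$, she therefore errs with probability at most $5\varepsilon/p\le e_0/n$. Union bounds finish the proof. ∎

**Lemma D.2.** *There is a lock $j$ at every state of which the key holders $(j,T,\cdot)$ play $z_T$ with probability at least $0.99$.*

*Proof.* Let $\Lambda_j$ be the maximum of $\mathbb E_\pi[\mathrm{lev}\mid x]$ over the sources $x$ of lock $j$. Let $\lambda_j=\lfloor\Lambda_j+1/4\rfloor$.

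**Step 1: Each lock opens at one of two adjacent levels.** Selector $(j,x,\lambda)$ is forced to $1$ if $\mathbb E[\mathrm{lev}\mid x]\ge\lambda-1/4$. She is forced to $0$ if this mean is at most $\lambda-3/4$.

If $\Lambda_j>\lambda-3/4$, then some source has $\Pr[\mathrm{lev}\ge\lambda]\ge1/(4T)$. In that case the key holders $(j,\lambda,\cdot)$ are forced to $z_\lambda$. By Lemma D.1, at every state of lock $j$, with probability at least $1-e_0$,
$$\text{the lock is open},\qquad\mathrm{sel}\in\{\lambda_j,\lambda_j+1\},\qquad\mathrm{sel}<\Lambda_j+3/4.\tag{11}$$
Moreover, the lemma follows if some $\Lambda_j>T-3/4$. Assume for a contradiction that there is no such $j$. Then (11) also gives $\mathrm{sel}<T$.

**Step 2: The solver hits often in many layers.** Taking expectations over a uniform state of layer $j$ and over $\pi$, define
$$u_j=(1-q)\,\mathbb E[1-\zeta Z]\in[0.99,1],\qquad\beta_j=\mathbb E\big[(1-\zeta Z)\,\mathbb I[\text{hit}]\big].$$
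The solver's value is $V=R\prod_j(u_j+\Delta\beta_j)\ge H/8$. Neither $R$ nor the $u_j$ depend on her policy.

At each state she can deviate to the answer for the more likely level in (11). This replaces every $\beta_j$ by a number that is at least $0.49$. Her new value $V'$ satisfies
$$\log(V'/V)\ge\Delta\sum_j(0.48-1.02\beta_j).$$
Call layer $j$ *good* if $\beta_j\ge0.3$. If fewer than $L/10$ layers are good, then $\sum_j\beta_j\le0.4L$. This gives $V'-V\ge\frac H8\cdot\frac{\Delta L}{20}>\varepsilon$, which is impossible. Hence at least $L'$ layers are good.

**Step 3: Each good layer raises the level.** Let $j$ be good. By (11), there is a level $\lambda\in\{\lambda_j+1,\lambda_j+2\}\cap[T]$ such that the solver plays $\xi_{\lambda,j}(s)$ with probability at least $(0.3-e_0)/2\ge2/15$ on average over $s$. This probability is then at least $1/15$ for at least $n/15$ states.

Copier $(j,s,a)$ is forced to $1$ if $a$ has probability at least $1/15$ at $(j,s)$. She is forced to $0$ if it has probability at most $1/30$. Thus the test of level $\lambda$ passes at relay $j$ with probability at least $1-e_0$. The mean of $\mathrm{lev}$ there is at least $\lambda-0.01$. It follows that $\lambda_{j'}\ge\lambda_j+1$ for all $j'<j$.

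We also have $\lambda_j\ge\lambda_L$ for all $j\ge1$, since every source of lock $L$ is a source of lock $j$. Combining the good layers gives
$$\lambda_0\ge\lambda_L+L'.$$

**Step 4: The entrance passes its level to the end.** By (11) at the entrance, some corridor $k\ge\lfloor\lambda_0/L'\rfloor\ge1$ is entered with probability at least $(1-e_0)/4\ge1/5$. By Lemma D.1, the mean of $\mathrm{lev}$ at archive $k$ is at least $kL'-0.01$. Therefore $\lambda_L\ge kL'>\lambda_0-L'$. This contradicts Step 3. ∎

### D.3 The cost of one puzzle

Let $\gamma=10^{-4}$, $B=\lfloor\gamma^2q/\Delta^2\rfloor$ and $K_0=\lfloor\gamma nAB\rfloor$. Then $K_0=\Omega(H^3SA/\varepsilon^2)$.

**Lemma D.3.** *Let $\xi$ be uniform in $[A]^n$. An algorithm makes at most $K_0$ adaptive queries $(s,a)$, each returning a fresh Bernoulli variable with mean $1-q+\Delta\,\mathbb I[a=\xi(s)]$. It then outputs lists $B_s$ of size at most $30$. The probability that $\xi(s)\in B_s$ for at least $n/15$ values of $s$ is at most $2e^{-c_1n}$, for an absolute constant $c_1>0$.*

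*Proof.* We simulate the algorithm with *exact* queries, which reveal $b=\mathbb I[a=\xi(s)]$. Let $\mathsf P_b$ be the law of $B$ noisy answers given $b$. One answer has KL divergence at most $2\Delta^2/q$, so Pinsker's inequality gives $\mathrm{TV}(\mathsf P_0,\mathsf P_1)\le\gamma$. We can therefore write $\mathsf P_b=(1-\gamma)\mathsf R+\gamma\mathsf R_b$, with $\mathsf R$ independent of $b$.

For each pair $(s,a)$, generate its first $B$ answers from $\mathsf R$ with probability $1-\gamma$. Otherwise make an exact query and use $\mathsf R_b$. Except with probability $e^{-\gamma nA/3}$, this takes at most $2\gamma nA$ exact queries. At most $K_0/B\le\gamma nA$ pairs need more than $B$ answers, and one exact query suffices for each. Finally, query every list entry, which adds at most $30n\le\gamma nA$ queries. The total is at most $4\gamma nA$.

Skip repeated queries, and continue afterwards until all pairs have been queried. Let $G_s$ be the position of $\xi(s)$ among the actions queried at $s$. For fixed internal randomness, the vector $(G_s)_s$ determines all answers, and hence determines $\xi$. The map $\xi\mapsto(G_s)_s$ is thus a bijection of $[A]^n$, so the $G_s$ are independent and uniform.

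Within $4\gamma nA$ queries, at most $n/30$ coordinates receive more than $120\gamma A$ queries. Success therefore requires $G_s\le120\gamma A\le A/60$ for at least $n/30$ coordinates. By Hoeffding's inequality, this has probability at most $e^{-n/1800}$. ∎

### D.4 The levels must be reached in order

Draw all keys and puzzles independently and uniformly. Consider an algorithm that uses $K\le TK_0/2$ episodes. From its output, form one guess per lock $j$: the most likely string played by the key holders $(j,T,\cdot)$ at a fixed state of that lock. Treat these guesses as tests of level $T$ in an extra episode $K+1$. By Lemma D.2, one of them passes whenever the output is an $\varepsilon$-Markov CCE.

**Step 1: Removing the leak through the exit.** Modify the interaction so that the archivists receive fair coins whenever an archive is entered from the exit. The expected number of such visits is at most $Knp$, and each has KL divergence at most $4np^2$. The total divergence is at most $4Kn^2\varepsilon^{9/4}\le\mathrm{poly}(HSA)\,\varepsilon^{1/4}$. By Pinsker's inequality, the modification changes the success probability by at most $1/8$. We analyze the modified interaction from now on.

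**Step 2: Bounding the speed of progress.** Let $\tau_\lambda$ be the first episode in which a test of level at least $\lambda$ passes, with $\tau_0=0$. Define
$$\mathcal B_\lambda=\{\tau_\lambda\le K+1\ \text{ and }\ \tau_\lambda<\tau_{\lambda-1}+K_0\}.$$
Consider an environment $E_\lambda$ that treats every test of level at least $\lambda$ as failed. It can be coupled to agree with the modified interaction up to and including the action that first passes such a test.

In $E_\lambda$ we always have $\mathrm{lev}<\lambda$, and open locks have $\mathrm{sel}<\lambda$. Only corridors with $kL'<\lambda$ are entered. Consequently, the transcript is independent of all keys of level at least $\lambda$ and all puzzles of level above $\lambda$. Any fixed test against one of these secrets would pass with probability at most $2e^{-c_1n}$. For keys the probability is at most $2^{-n}$, and for puzzles we use Lemma D.3 with no queries.

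It remains to consider tests against $\xi_{\lambda,j}$. Given the other secrets, $E_\lambda$ uses this puzzle only through the second coin at layer $j$. This happens at most once per episode and never before episode $\tau_{\lambda-1}$. Each such coin is one query of Lemma D.3. On $\mathcal B_\lambda$, at most $K_0$ of these queries precede the first passing test of level at least $\lambda$.

Fix an episode and a relay $j$. Simulate $E_\lambda$ up to that relay, abort if the budget $K_0$ would be exceeded, and otherwise output the lists played. By Lemma D.3, these lists pass with probability at most $2e^{-c_1n}$.

Each episode has at most $HT$ tests. A union bound over tests and levels gives
$$\Pr\Big[\bigcup_{\lambda\in[T]}\mathcal B_\lambda\Big]\le2(K+1)HT^2e^{-c_1n}\le\varepsilon^{-3}e^{-c_1n}\le\frac18,$$
where the last inequality uses $\varepsilon\ge e^{-S/C}$.

**Step 3: Concluding the proof.** If no $\mathcal B_\lambda$ occurs and $\tau_T\le K+1$, then $\tau_\lambda\ge\tau_{\lambda-1}+K_0$ for every $\lambda$. This gives $\tau_T\ge TK_0>K+1$, a contradiction. Hence the success probability in the original interaction, averaged over the family, is at most $1/8+1/8$. Since $TK_0=\Omega(H^4S^2A/\varepsilon^2)$, Theorem 3.3 follows. ∎
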